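# Order-Optimal Tracking of the Strong-Uncorrelating Transform for Gaussian Sources under Blockwise Brownian Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong-uncorrelating transform separates non-circular complex sources using second-order statistics. This paper determines how accurately it can be tracked for $m$ Gaussian sources whose mixing matrix is constant on blocks and follows a slow Brownian motion of rate $\varepsilon$ between them. Suppose that the circularity coefficients $\lambda_j$ are bounded away from one. Suppose also that the block length and the distance from $\lambda_i$ to the other coefficients exceed constant multiples of $m+\log(1/\varepsilon)$ and $\varepsilon\log(1/\varepsilon)$, respectively. Then the least steady-state interference in output $i$, over all causal estimators, is of order $\min\{1,\varepsilon\sum_{j\ne i}|\lambda_i-\lambda_j|^{-1}\}$. A triangular equivariant algorithm attains this order for all such outputs at once. It starts from any nonsingular matrix, takes $O(m^2)$ operations per sample, and does not know the coefficients. For equally spaced coefficients and large $m$, it follows mixtures whose coherence time is of order $m\log^2m$ samples, after an acquisition period. At that speed, the exact transform of a rectangular sliding window fails for every window length.

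## 1 Introduction

Complex-valued sources can sometimes be separated by second-order statistics alone. Let $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is a nonsingular $(m\times m)$ matrix, $m\ge2$, and

$$E\{\mathbf s\mathbf s^H\}=\mathbf I,\qquad E\{\mathbf s\mathbf s^T\}=\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m).\tag{1}$$

The *strong-uncorrelating transform* (SUT) whitens $\mathbf x$ and diagonalizes its pseudo-covariance. It separates the sources when the *circularity coefficients* $\lambda_i$ are distinct, even if all sources are Gaussian [1,2].

Douglas, Eriksson, and Koivunen [3] sought simple algorithms that follow the SUT as the data statistics change. Their algorithms are equivariant in the sense of [4], and a triangular update sorts the sources without estimating $\boldsymbol\Lambda$. Their analysis concerns local stability for a fixed mixture. It leaves open how well the SUT can be tracked, and what is lost by using a simple update that ignores $\boldsymbol\Lambda$.

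We answer these questions in the following model, which is assumed throughout. The data arrive in blocks $t=1,2,\dots$ of $2N$ samples:

$$\mathbf x(t,l)=\mathbf A(t)\mathbf s(t,l),\quad 1\le l\le2N,\qquad \mathbf A(t)=\mathbf A(t-1)\mathbf B(t).\tag{2}$$

The vectors $\mathbf s(t,l)$ are independent, zero-mean, and Gaussian. They satisfy (1) with $1>\lambda_1\ge\dots\ge\lambda_m\ge0$. The matrix $\mathbf A(0)$ is fixed and nonsingular. The $\mathbf B(t)$ are independent of each other and of the sources, and each is distributed as the solution at time $q$ of

$$d\mathbf B_u=\mathbf B_u\,d\mathbf Z_u,\qquad \mathbf B_0=\mathbf I.$$

The entries of $\mathbf Z_u$ are independent circular complex Brownian motions of variance $u$. Thus both the covariance and the pseudo-covariance drift. We write

$$q=\varepsilon^2N,\qquad T_c=\frac{2N}{qm}=\frac{2}{\varepsilon^2m},\tag{3}$$

and call the drift *slow* if $0<\varepsilon N\le1$. A perfect separator that is frozen for $\tau$ blocks passes mean interference power $(1-1/m)(e^{qm\tau}-1)$, so $T_c$ is the *coherence time* in samples.

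Let a nonzero row vector $\mathbf w$ estimate row $i$ of the SUT, up to scale. Its interference is

$$\rho_i(t)=1-\frac{|c_i|^2}{\|\mathbf c\|^2},\qquad \mathbf c=\mathbf w\mathbf A(t).\tag{4}$$

Whenever source $i$ is discussed, we assume that $\lambda_i$ is not repeated, and we set

$$g_i=\min_{j\ne i}|\lambda_i-\lambda_j|,\qquad \Gamma_i=\sum_{j\ne i}\frac1{|\lambda_i-\lambda_j|}.\tag{5}$$

For fixed mixtures, the asymptotic accuracy of the SUT and the Cramér–Rao bound are given in [5,6]. Classical tracking theory [7] is local and lets the drift vanish in a fixed dimension. The closest non-asymptotic result known to us is that of Bienstock et al. [8]. They give minimax rates for one principal subspace of a spiked covariance under bounded adversarial drift, using a block length tuned to the spectrum. Other tracking bounds treat a single eigenvector [9] or a covariance with a variation budget [10].

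The analyses of noisy subspace iteration in [11–13] require the noise or the step size to be small relative to the eigenvalue gap. They do not reach the fastest drift considered here, at which the noise in one update exceeds the gap by a factor of order $m$. Sums such as $\Gamma_i$ also occur in the perturbation theory of fixed covariance matrices [14].

This paper gives upper and lower bounds of order $\min\{1,\varepsilon\Gamma_i\}$ for slow drift. The upper bound requires the conditions on block length and gap in (8) below. The bounds match, with constants independent of $m$, when $\lambda_1$ is bounded away from one. In that case, ignorance of $\boldsymbol\Lambda$ costs at most a constant factor. We also identify a range of drift rates in which the adaptive algorithm succeeds and all equivariant methods that ignore the direction of time fail.

## 2 A Triangular Algorithm for Tracking the Strong-Uncorrelating Transform

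Let $n=2m$. For $\mathbf z\in\mathbb C^m$, define

$$\tilde{\mathbf z}=(\mathrm{Re}\,z_1,\dots,\mathrm{Re}\,z_m,\mathrm{Im}\,z_m,\dots,\mathrm{Im}\,z_1)^T,$$

and let $\tilde{\mathbf A}$ be the real matrix that represents $\mathbf A$ in these coordinates. The algorithm adapts a real nonsingular $(n\times n)$ matrix $\mathbf W(t)$. In block $t$, it combines the samples in pairs:

$$\mathbf x_l^\pm=\mathbf x(t,2l-1)\pm\sqrt{-1}\,\mathbf x(t,2l),\qquad \mathbf y_l^\pm=\mathbf W(t-1)\tilde{\mathbf x}_l^\pm,\qquad 1\le l\le N.$$

It then computes

$$\mathbf Y=\Big(\sum_l\mathbf y_l^-\mathbf y_l^{+T}\Big)\Big(\sum_l\mathbf y_l^+\mathbf y_l^{+T}\Big)^{-1},\qquad \mathbf M=\mathbf I+\mu\mathbf Y,\tag{6}$$

$$\mathbf M^2=\mathbf L\mathbf U,\qquad \mathbf W(t)=\mathbf L^{-1}\mathbf M\mathbf W(t-1),\tag{7}$$

where $\mathbf L$ is unit lower triangular and $\mathbf U$ is upper triangular. For $i\le m$, the estimate $\mathbf w$ of row $i$ of the SUT is defined by $\mathrm{Re}(\mathbf w\mathbf z)=[\mathbf W(t)\tilde{\mathbf z}]_i$ for all $\mathbf z$.

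The rows of $\mathbf W(t)$ may be rescaled at any time without changing their later directions. For $N\ge n$, the algorithm uses $O(m^2)$ memory and an average of $O(m^2)$ operations per sample.

Equation (7) is a step of Bauer's bi-iteration [15], used stochastically in the spirit of [16]. To first order in $\mu$, the two triangles of $\mathbf Y$ enter with opposite signs, and this sorts the outputs as in [3]. The pairing makes (6) an exactly unbiased Gaussian regression. The update is equivariant, since the recursion for $\mathbf W(t)\tilde{\mathbf A}(t)$ involves only the sources and the increments $\mathbf B(t)$.

Our first theorem bounds the tracking error. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let the drift be slow, and set $\mu=\varepsilon N/2$ and $\ell=\log\frac1{\varepsilon(1-\lambda_1)}$. Suppose that*

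$$N\ge K(m+\ell)\qquad\text{and}\qquad g_i\ge K\varepsilon\ell.\tag{8}$$

*Then, for every nonsingular $\mathbf W(0)$, the algorithm (6)–(7) is almost surely well defined, and*

$$E\{\rho_i(t)\}\le K\varepsilon\Gamma_i\qquad\text{for all }t\ge\frac{K\ell}{\varepsilon Ng_i}.\tag{9}$$

*Remark.* Neither the error nor the acquisition time in (9) depends on $\mathbf A(0)$ or $\mathbf W(0)$. Coefficients other than $\lambda_i$ may coincide. The proof applies whenever $0\le q\le\varepsilon^2N$, so an upper bound on the drift is enough to choose $\mu$.

*Remark.* A heuristic calculation explains why one step size suits every source. Two sources with gap $g$ contribute a lag error of order $q/(\mu g)$ and a noise error of order $\mu/(Ng)$. The best $\mu$ does not depend on $g$. For a window of $\tau$ blocks, the corresponding terms are $q\tau$ and $1/(N\tau g^2)$, so different pairs need different windows.

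## 3 Limits on Tracking the Strong-Uncorrelating Transform

The next bound places no restriction on memory or computation. It rests on a Bayesian Cramér–Rao argument (cf. [17]), applied to rotations of the path of $\mathbf A(t)$.

**Theorem 2.** *Let the drift be slow. Let $\mathbf w$ be any estimator based on blocks $1,\dots,t$, possibly using $\mathbf A(0)$, $\boldsymbol\Lambda$, and $q$. If $t\ge2/(\varepsilon Ng_i)$, then*

$$E\{\rho_i(t)\}\ge\frac14\min\Big\{1,\frac{(1-\lambda_1)^2}{12}\,\varepsilon\Gamma_i\Big\}.\tag{10}$$

*Remark.* Suppose that $\lambda_1$ is bounded away from one. Under (8), the algorithm is then optimal to within a constant factor, for each source and each $\boldsymbol\Lambda$. If the gap condition in (8) fails, then $\varepsilon\Gamma_i>1/(K\ell)$, and no estimator has steady-state interference of smaller order than $1/\ell$.

Now consider an estimator that uses a window of the last $\tau$ blocks, for a fixed $\tau\le t$. Call it *equivariant* if multiplying all data by a nonsingular matrix $\mathbf V$ replaces $\mathbf w$ by a multiple of $\mathbf w\mathbf V^{-1}$. Call it *reversible* if reversing the order of the blocks changes $\mathbf w$ at most by a scale factor. The exact SUT of the window's sample covariance and pseudo-covariance has both properties. So does every equivariant batch method that treats the window as an unordered sample.

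**Theorem 3.** *Let $\mathbf w$ be an equivariant estimator based on the last $\tau$ blocks.*

*(a) For any $q\ge0$, if $2N\tau\le(1-\lambda_1)^2/(2g_i^2)$, then $E\{\rho_i(t)\}\ge1/4$.*

*(b) There is an absolute constant $K$ such that the following holds. If $\mathbf w$ is also reversible, $m\ge K$, and*

$$N+T_c\le\frac{(1-\lambda_1)^2}{Kg_i^2},\tag{11}$$

*then $E\{\rho_i(t)\}\ge1/8$, whatever the value of $\tau$.*

*Remark.* Part (b) covers symmetric tapers. It does not cover one-sided exponential windows.

## 4 The Fastest Drift That Can Be Tracked

Together, the three theorems locate the shortest coherence time at which all sources can be followed.

**Corollary 1.** *Fix $0<\kappa<1/8$. There are positive absolute constants $K_1,c_1$ and a constant $K_2=K_2(\kappa)$ such that the following statements hold for $N=K_1m$ and all sufficiently large $m$.*

*(a) Let $\lambda_i=(m-i)/(2m)$, and suppose that*

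$$K_2\,m\log^2m\le T_c\le c_1m^2.$$

*Then (6)–(7) with $\mu=\varepsilon N/2$ achieves $E\{\rho_i(t)\}\le\kappa$ for every $i$ and all sufficiently large $t$. Every equivariant reversible estimator has $E\{\rho_i(t)\}\ge1/8$ for every $i$ and every window length.*

*(b) Let the coefficients be any distinct numbers in $[0,1/2]$. If the drift is slow and $T_c\le c_1m\log^2m$, then there is a source $i$ for which every estimator has $E\{\rho_i(t)\}\ge1/4$ for all sufficiently large $t$.*

For the coefficients in (a), Theorem 3(a) shows that an equivariant method needs more than $m^2/2$ samples to learn even a fixed mixture. The triangular algorithm can therefore follow a mixture whose coherence time is far shorter than the time needed to learn it. The cost of learning is paid during acquisition, which by (9) takes $O(m^2\log^2m)$ samples at the fastest drift in (a).

## 5 Conclusions

For Gaussian sources under slow blockwise Brownian drift, with coefficients bounded away from one and under (8), the best tracking accuracy is governed by a sum of inverse gaps. A triangular equivariant update attains it to within a constant factor, and it succeeds at drift rates where no rectangular-window SUT does. The upper bound concerns the block algorithm (6)–(7). Whether the sample-by-sample rule of [3] performs equally well remains open, as do the cases of non-Gaussian sources and drift within a block.

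## References

1. J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1017–1029, 2006.
2. L. De Lathauwer and B. De Moor, "On the blind separation of non-circular sources," *Proc. EUSIPCO*, vol. II, pp. 99–102, 2002.
3. S.C. Douglas, J. Eriksson, and V. Koivunen, "Equivariant algorithms for estimating the strong-uncorrelating transform in complex independent component analysis," *Proc. ICA 2006*, LNCS 3889, pp. 57–65, 2006.
4. J.-F. Cardoso and B.H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.
5. A. Yeredor, "Performance analysis of the strong uncorrelating transformation in blind separation of complex-valued sources," *IEEE Trans. Signal Processing*, vol. 60, 2012.
6. B. Loesch and B. Yang, "Cramér–Rao bound for circular and noncircular complex independent component analysis," *IEEE Trans. Signal Processing*, vol. 61, 2013.
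7. A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, 1990).
8. D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," *Proc. NeurIPS*, 2022; arXiv:1902.03223.
9. A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv:2505.10882, 2025.
10. Z. Li, "K-GMRF: Kinetic Gauss–Markov random field for first-principles covariance tracking on Lie groups," arXiv:2603.19601, 2026.
11. M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *Proc. NIPS*, 2014.
12. D. Huang, J. Niles-Weed, and R. Ward, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," *Proc. COLT*, 2021.
13. X. Liang, "On the optimality of the Oja's algorithm for online PCA," arXiv:2104.00512, 2021.
14. M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," *Adv. Math.*, vol. 412, 2023.
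15. F.L. Bauer, "Das Verfahren der Treppeniteration und verwandte Verfahren zur Lösung algebraischer Eigenwertprobleme," *Z. Angew. Math. Phys.*, vol. 8, pp. 214–235, 1957.
16. E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, pp. 69–84, 1985.
17. P. Tichavský, C.H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. Signal Processing*, vol. 46, pp. 1386–1396, 1998.
18. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford Univ. Press, 2013).
19. K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I (North-Holland, 2001).
20. R. Vershynin, *High-Dimensional Probability* (Cambridge Univ. Press, 2018).
21. A. Sankar, D.A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, pp. 446–476, 2006.

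## Appendix

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The positive absolute constants $C_0,c_0$ may change between lines and do not depend on $K$. The notation $a\lesssim b$ means $a\le C_0b$. The matrix $\mathbf G$ has independent real $\mathcal N(0,1)$ entries.

We use four published facts.

- **(F1)** A Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathrm{Var}f\le E\|\nabla f\|^2$ and $Ee^{f-Ef}\le e^{\mathrm{Lip}(f)^2/2}$ [18, Thms. 3.20, 5.5].
- **(F2)** For $n\le N$, the singular values of an $(n\times N)$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [19, Thm. II.13].
- **(F3)** (Talagrand.) Let a centered process on a bounded set $\mathcal Z\subset\mathbb R^p$ satisfy $Ee^{\theta(\xi_z-\xi_{z'})}\le e^{\theta^2\|z-z'\|^2}$ for all real $\theta$. With probability at least $1-2e^{-x^2}$,
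$$\sup_{z,z'}|\xi_z-\xi_{z'}|\lesssim E\sup_z\langle\mathbf g,z\rangle+x\,\mathrm{diam}\,\mathcal Z,$$
where $\mathbf g$ is standard Gaussian [20, Thms. 8.5.5, 8.6.1].
- **(F4)** For a fixed real $(k\times k)$ matrix $\mathbf V$, $\Pr\{\|(\mathbf V+\mathbf G)^{-1}\|\ge x\}\le2.35\sqrt k/x$ [21, Thm. 3.3].

Let $\mathbf Z_{(1)},\dots,\mathbf Z_{(r)}$ be the increments of $\mathbf Z$ over $r$ equal parts of $[0,q]$. The Euler products $\prod_l(\mathbf I+\mathbf Z_{(l)})$ converge to $\mathbf B$ in probability, uniformly along the path. Because $d\mathbf Z\,d\mathbf Z=\mathbf 0$, so do the products $\prod_l\exp\mathbf Z_{(l)}$. It follows that $\mathbf B^{-1}$, $\mathbf B^{-H}$, and every fixed unitary conjugate of $\mathbf B$ have the law of $\mathbf B$.

### Proof of Theorem 1

We first reduce the algorithm to products of independent matrices. Lemma 1 then treats one factor, and Lemma 2 treats the product.

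Let $\hat{\boldsymbol\Lambda}=\mathrm{diag}(\lambda_1,\dots,\lambda_m,-\lambda_m,\dots,-\lambda_1)$, with entries $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. The vector $\tilde{\mathbf s}$ has covariance $(\mathbf I+\hat{\boldsymbol\Lambda})/2$, and multiplying $\mathbf s$ by $\sqrt{-1}$ changes this to $(\mathbf I-\hat{\boldsymbol\Lambda})/2$. Hence the paired sources $\tilde{\mathbf s}_l^\pm$ each have covariance $\mathbf I$, and their cross-covariance is $\hat{\boldsymbol\Lambda}$. Therefore

$$\tilde{\mathbf s}_l^-=\hat{\boldsymbol\Lambda}\tilde{\mathbf s}_l^++(\mathbf I-\hat{\boldsymbol\Lambda}^2)^{1/2}\mathbf g_l,$$

where $\mathbf g_l$ is standard Gaussian and independent of $\tilde{\mathbf s}_l^+$.

Put $\mathbf S=\sum_l\tilde{\mathbf s}_l^+\tilde{\mathbf s}_l^{+T}$. Conditioning on the $\tilde{\mathbf s}_l^+$ shows that $\mathbf G=\sum_l\mathbf g_l\tilde{\mathbf s}_l^{+T}\mathbf S^{-1/2}$ is standard Gaussian and independent of $\mathbf S$. Define $\mathbf C(t)=\mathbf W(t)\tilde{\mathbf A}(t)$ and $\mathbf C_-=\mathbf C(t-1)\tilde{\mathbf B}(t)$. Then $\mathbf M=\mathbf C_-\mathbf H\mathbf C_-^{-1}$, where

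$$\mathbf H=\mathbf D+\mu(\mathbf I-\hat{\boldsymbol\Lambda}^2)^{1/2}\mathbf G\mathbf S^{-1/2},\qquad \mathbf D=\mathbf I+\mu\hat{\boldsymbol\Lambda}.\tag{12}$$

The diagonal entries $d_a$ of $\mathbf D$ lie in $[1/2,3/2]$. Given $\mathbf C_-$ and $\mathbf S$, the matrix $\mathbf M$ has a density. The leading minors of $\mathbf M^2$ are thus almost surely nonzero, and (7) is well defined.

Since $\mathbf L^{-1}\mathbf M=\mathbf U\mathbf M^{-1}$,

$$\mathbf C(t)=\mathbf L^{-1}\mathbf C(t-1)\tilde{\mathbf B}\mathbf H,\qquad \mathbf C(t)^{-T}=\mathbf U^{-T}\mathbf C(t-1)^{-T}\tilde{\mathbf B}^{-T}\mathbf H^T.$$

Let $\mathcal V_k(t)$ and $\mathcal V_k'(t)$ be the spans of the first $k$ rows of $\mathbf C(t)$ and $\mathbf C(t)^{-T}$. Both $\mathbf L^{-1}$ and $\mathbf U^{-T}$ are lower triangular, so

$$\mathcal V_k(t)=\mathcal V_k(t-1)\tilde{\mathbf B}\mathbf H,\qquad \mathcal V_k'(t)=\mathcal V_k'(t-1)\tilde{\mathbf B}^{-T}\mathbf H^T.\tag{13}$$

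The matrix $\tilde{\mathbf B}^{-T}$ represents $\mathbf B^{-H}$ and so has the law of $\tilde{\mathbf B}$. Both recursions are therefore driven by independent factors of the form $\tilde{\mathbf B}(\mathbf D+\mathbf R\mathbf G\mathbf R')$. Here $\mathbf R$ and $\mathbf R'$ are $\mu(\mathbf I-\hat{\boldsymbol\Lambda}^2)^{1/2}$ and $\mathbf S^{-1/2}$, in one order or the other.

Fix $1\le k<n$, and partition matrices after row and column $k$. As in [12], say that a subspace has *coordinate* $\mathbf X$ if it is the row space of $\mathbf F=[\mathbf I\ \ \mathbf X]$. Right multiplication by $\boldsymbol\Phi$ acts on coordinates by

$$\mathbf X\mapsto(\boldsymbol\Phi_{11}+\mathbf X\boldsymbol\Phi_{21})^{-1}(\boldsymbol\Phi_{12}+\mathbf X\boldsymbol\Phi_{22}).\tag{14}$$

Let $\mathbf E=[\mathbf I\ \ \mathbf 0]^T$ and $\mathbf F_\perp=[-\mathbf X^T\ \ \mathbf I]^T$. For $\boldsymbol\Phi=\mathbf I+\boldsymbol\Xi$, the image in (14) is $\mathbf X+h_0$, where

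$$h_0(\mathbf X,\boldsymbol\Xi)=\mathbf Q^{-1}\mathbf F\boldsymbol\Xi\mathbf F_\perp,\qquad \mathbf Q=\mathbf I+\mathbf F\boldsymbol\Xi\mathbf E.$$

If $\|\mathbf X\|\le1$ and $\|\boldsymbol\Xi\|\le1/4$, then $\|\mathbf Q^{-1}\|\le2$. Let $\pi$ be the Frobenius projection onto the convex set $\{\|\boldsymbol\Xi\|\le1/4\}$, and put $h(\mathbf X,\boldsymbol\Xi)=h_0(\mathbf X,\pi\boldsymbol\Xi)$.

Say that $\boldsymbol\Xi$ has *strength* $\sigma$ if it is a finite sum $\sum_p\mathbf R_p\mathbf G\mathbf R_p'$ with fixed coefficients satisfying $\sum_p\|\mathbf R_p\|\|\mathbf R_p'\|\le\sigma$. The main point of the next lemma is that the bias is of order $\sigma^2$, with no factor of $n$.

**Lemma 1.** *Let $\|\mathbf X\|\le1$, and let $\boldsymbol\Xi$ have strength $\sigma\le1/(32\sqrt n)$. Let $h'$ be the derivative of $h$ with respect to $\mathbf X$ in a fixed direction $\boldsymbol\Delta$. Then:*

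*(a) $\|Eh\|\lesssim\sigma^2$ and $\|Eh'\|_F\lesssim\sigma^2\|\boldsymbol\Delta\|_F$.*

*(b) $E\exp\langle\boldsymbol\Theta,h-Eh\rangle\le\exp(C_0\sigma^2\|\boldsymbol\Theta\|_F^2)$ for every $\boldsymbol\Theta$.*

*(c) If the weights $v_{ab}\ge0$ have all row and column sums at most $\bar v$, then $\sum v_{ab}\mathrm{Var}\,h'_{ab}\lesssim\sigma^2\bar v\|\boldsymbol\Delta\|_F^2$.*

*Proof.* In Frobenius norm, the map $\mathbf G\mapsto\boldsymbol\Xi$ is $\sigma$-Lipschitz, $\pi$ is 1-Lipschitz, and $h_0$ is $C_0$-Lipschitz on the range of $\pi$. Thus (b) follows from (F1).

For (c), differentiate $h_0$ in the direction $\boldsymbol\Delta$ and then in a noise direction $\boldsymbol\Xi'$. This gives a fixed number of terms of the forms

$$\mathbf V_1\boldsymbol\Xi'\mathbf V_2\boldsymbol\Delta\mathbf V_3\qquad\text{and}\qquad\mathbf V_1\boldsymbol\Delta\mathbf V_2\boldsymbol\Xi'\mathbf V_3,\qquad\|\mathbf V_p\|\lesssim1.$$

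Regard entry $(a,b)$ as a linear functional of $\boldsymbol\Xi'$. For the first form, its norm is at most $C_0$ times the norm of column $b$ of $\mathbf V_2\boldsymbol\Delta\mathbf V_3$. For the second, it is at most $C_0$ times the norm of row $a$ of $\mathbf V_1\boldsymbol\Delta\mathbf V_2$. Either way, the weighted sum of the squared norms is at most $C_0\bar v\|\boldsymbol\Delta\|_F^2$. The chain rule and (F1) give (c).

For (a), define the linear maps

$$\mathcal T(\mathbf V)=E\{\boldsymbol\Xi\mathbf V\boldsymbol\Xi\},\qquad\mathcal C(\mathbf V)=E\{\langle\mathbf V,\boldsymbol\Xi\rangle\boldsymbol\Xi\}.$$

The identity $E\{\mathbf G\mathbf V\mathbf G\}=\mathbf V^T$ shows that $\mathcal T$ has norm at most $\sigma^2$ for both the spectral and the Frobenius norms. The covariance map $\mathcal C$ has norm at most $\sigma^2$ for the Frobenius norm.

Let $\chi$ be the function of $\|\boldsymbol\Xi\|$ that equals one below $1/8$, equals zero above $1/4$, and is linear in between. Then $\|\nabla\chi\|_F\le8$. Gaussian integration by parts gives

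$$E\{\chi h_0\}=E\Big\{\mathbf Q^{-1}\mathbf F\big[\mathcal C(\nabla\chi)-\chi\,\mathcal T(\mathbf E\mathbf Q^{-1}\mathbf F)\big]\mathbf F_\perp\Big\}.\tag{15}$$

The right side has spectral norm at most $C_0\sigma^2$. Each term of its derivative in $\mathbf X$ contains $\boldsymbol\Delta$ once, and has Frobenius norm at most $C_0\sigma^2\|\boldsymbol\Delta\|_F$.

Finally, $h-\chi h_0$ has spectral norm at most $C_0$, and its derivative has Frobenius norm at most $C_0\|\boldsymbol\Delta\|_F$. Both vanish unless $\|\boldsymbol\Xi\|>1/8$. By (F2), that event has probability at most $2e^{-1/(512\sigma^2)}\lesssim\sigma^2$. ∎

**Lemma 2.** *Suppose that $g=\hat\lambda_k-\hat\lambda_{k+1}>0$, and let*

$$\Gamma=\max\Big\{\sum_{a\le k}\frac1{\hat\lambda_a-\hat\lambda_{k+1}},\ \sum_{b>k}\frac1{\hat\lambda_k-\hat\lambda_b}\Big\}.$$

*For a sufficiently large absolute constant $K$, assume that*

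$$N\ge K(m+\ell),\qquad g\ge K\varepsilon\ell,\qquad\varepsilon\Gamma\le1/K,\qquad t\ge\frac{K\ell}{\varepsilon Ng}.$$

*Then, on an event of probability at least $1-C_0\varepsilon$, the subspace $\mathcal V_k(t)$ has a coordinate $\mathbf X$ with $\|\mathbf X\|\le1/2$. For each row or column of $\mathbf X$, the expectation of its squared norm over this event is at most $C_0\varepsilon\Gamma$. The same holds for $\mathcal V_k'(t)$.*

*Proof.* For $a\le k<b$, set

$$\sigma^2=5\varepsilon^2N,\qquad\gamma_{ab}=1-\frac{d_b^2}{d_a^2}\ge\frac{\varepsilon N}3(\hat\lambda_a-\hat\lambda_b),\qquad\omega_{ab}=\frac{\sigma^2}{\gamma_{ab}}.$$

Write $\gamma=\gamma_{k,k+1}$ and $\omega=\omega_{k,k+1}$, and let $\Omega$ be the largest row or column sum of $(\omega_{ab})$. Then

$$\omega_{ab}\le\min\{\omega_{a,k+1},\omega_{kb}\},\qquad\sigma^2\le\omega\le\frac{15}{K\ell},\qquad\frac{\sigma^2n}2\le\Omega\le15\varepsilon\Gamma\le\frac{15}K.\tag{16}$$

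Put $\delta=e^{-\ell}\le\varepsilon$ and $T=\lceil100\ell/\gamma\rceil$. We have $n\le N\le1/\delta$ and $\gamma\ge\sigma^2\ge\delta^2$. Hence $T\lesssim\delta^{-3}$. The hypothesis on $t$ gives $T+1\le t$.

By (F2), the matrices $\mathbf S$ of the last $T+1$ blocks all have spectrum in $[N/4,4N]$, except with probability $2(T+1)e^{-N/32}\le\delta$. Condition on such values. In each of these blocks, $\mathbf D+\mathbf R\mathbf G\mathbf R'=(\mathbf I+\boldsymbol\Xi)\mathbf D$, where the *sampling noise* $\boldsymbol\Xi$ has strength $2\varepsilon\sqrt N$.

Let $\boldsymbol\Phi$ be the product of the factors in (13) over the last $T$ blocks. For now, replace each drift factor in $\boldsymbol\Phi$ by an Euler product with $r$ terms. If $\mathbf J$ represents multiplication by $\sqrt{-1}$, then $\tilde{\mathbf Z}_{(l)}$ has the law of $\frac12\sqrt{q/r}\,(\mathbf G+\mathbf J\mathbf G\mathbf J^T)$, and so has strength $\sqrt{q/r}$. Each block now consists of independent factors $\mathbf I+\boldsymbol\Xi_l$, followed by $\mathbf D$. Their strengths satisfy $\sum_l\sigma_l^2\le\sigma^2$.

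*Step 1: a reference trajectory stays small.* Start an auxiliary process at $\mathbf X=\mathbf 0$. At a noise factor, add $h(\mathbf X,\boldsymbol\Xi_l)$ if $\|\mathbf X\|\le1$, and add nothing otherwise. At a factor $\mathbf D$, replace $\mathbf X$ by $\mathbf D_{11}^{-1}\mathbf X\mathbf D_{22}$.

At the end of any block, $\mathbf X$ is the sum of the past increments, each multiplied on the left by $\mathbf D_{11}^{-p}$ and on the right by $\mathbf D_{22}^p$. Here $p$ counts the factors $\mathbf D$ since that increment. Split each increment into its conditional mean and a martingale difference, and write $\mathbf X=\bar{\mathbf X}+\check{\mathbf X}$ accordingly. Lemma 1(a) and repeated use of Lemma 1(b) give

$$\|\bar{\mathbf X}\|\lesssim\sigma^2\sum_{p\ge1}\Big(\frac{d_{k+1}}{d_k}\Big)^p\lesssim\omega,\qquad Ee^{\langle\boldsymbol\Theta,\check{\mathbf X}\rangle}\le\exp\Big(C_0\sum\omega_{ab}\Theta_{ab}^2\Big).\tag{17}$$

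In particular, every row and column of $\mathbf X$ has mean squared norm at most $C_0\Omega$.

For vectors $\mathbf u,\mathbf u',\mathbf v,\mathbf v'$ in the unit balls, (16) gives

$$\sum\omega_{ab}(u_av_b-u_a'v_b')^2\le2\sum_a\omega_{a,k+1}(u_a-u_a')^2+2\sum_b\omega_{kb}(v_b-v_b')^2.$$

Apply (F3) to a constant multiple of $\mathbf u^T\check{\mathbf X}\mathbf v$, indexed by the points $(\sqrt{\omega_{a,k+1}}\,u_a,\sqrt{\omega_{kb}}\,v_b)$. For this index set, the expected Gaussian supremum is at most $2\sqrt\Omega$, and the diameter is at most $\sqrt{8\omega}$. For large $K$, it follows that

$$\Pr\{\|\mathbf X\|>1/4\}\le2e^{-c_0/\omega}.\tag{18}$$

*Step 2: the truncations are inactive.* Let $\mathcal E$ be the event that the following three conditions hold in each of the $T$ blocks:

1. The auxiliary process ends the block with $\|\mathbf X\|\le1/4$.
2. The sampling noise has norm at most $1/4$.
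3. Every partial Euler product within the block is at distance at most $1/10$ from $\mathbf I$.

In a given block, the first condition is covered by (18). The second fails with probability at most $2e^{-c_0/\sigma^2}$, by (F2).

For the third, stop $\mathbf B_u$ when $\|\mathbf B_u-\mathbf I\|$ reaches $1/20$. For complex unit vectors $\mathbf u,\mathbf v$, the stopped process $\mathrm{Re}\,\mathbf u^H(\mathbf B_u-\mathbf I)\mathbf v$ is a continuous martingale with quadratic variation at most $q$. Apply the exponential martingale inequality over two $1/4$-nets of the sphere. The probability of stopping by time $q$ is at most $9^{4m}e^{-1/(3200q)}\le e^{-c_0/\sigma^2}$, by (16). For all large $r$, the third condition therefore fails with probability at most $2e^{-c_0/\sigma^2}$.

Altogether, $\Pr(\mathcal E^c)\lesssim Te^{-c_0/\omega}\lesssim\delta$ for large $K$.

On $\mathcal E$, each Euler increment has norm at most $2/9$. A coordinate that starts a block with norm at most $1/4$ keeps norm below one throughout the drift, by the formula for $h_0$ applied to the partial products. By induction, no truncation occurs, and the auxiliary process follows (14) exactly. Hence $\boldsymbol\Phi_{11}$ is invertible, and the final value of the process is $\mathbf X^\circ=\boldsymbol\Phi_{11}^{-1}\boldsymbol\Phi_{12}$.

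*Step 3: perturbations contract.* Propagate a matrix $\boldsymbol\Delta$ along the auxiliary process. Add $h'$ whenever $h$ is added, and replace $\boldsymbol\Delta$ by $\mathbf D_{11}^{-1}\boldsymbol\Delta\mathbf D_{22}$ at each factor $\mathbf D$. Define

$$\phi(\boldsymbol\Delta)=\sum\Delta_{ab}^2/\gamma_{ab}.$$

Use Lemma 1(a), together with Lemma 1(c) for the weights $1/\gamma_{ab}$ and for unit weights. Conditionally on the past, a noise factor gives

$$E\phi(\boldsymbol\Delta+h')\le\phi(\boldsymbol\Delta)+C_0\frac{\sigma_l^2}{\sigma^2}\Omega\|\boldsymbol\Delta\|_F^2,\qquad E\|\boldsymbol\Delta+h'\|_F^2\le(1+C_0\sigma_l^2n)\|\boldsymbol\Delta\|_F^2.$$

By (16), the noise factors of a whole block thus raise $E\phi$ by at most $\frac12\|\boldsymbol\Delta\|_F^2$, where $\boldsymbol\Delta$ is the value at the start of the block.

The factor $\mathbf D$ lowers $\phi$ by exactly the squared Frobenius norm of its input, and it does not increase that norm. So the value $\boldsymbol\Delta_+$ at the end of the block satisfies

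$$E\{\phi(\boldsymbol\Delta_+)+\|\boldsymbol\Delta_+\|_F^2\}\le\phi(\boldsymbol\Delta)+\tfrac12\|\boldsymbol\Delta\|_F^2\le\big(1-\tfrac\gamma4\big)\big(\phi(\boldsymbol\Delta)+\|\boldsymbol\Delta\|_F^2\big).$$

After $T$ blocks, an initial perturbation of unit norm has mean squared norm at most $(2/\gamma)e^{-\gamma T/4}\le2\delta^{23}$.

On $\mathcal E$, this propagation is the derivative of (14) at $\mathbf X=\mathbf 0$, namely

$$\boldsymbol\Delta\mapsto\boldsymbol\Phi_{11}^{-1}\boldsymbol\Delta\boldsymbol\Phi_s,\qquad\boldsymbol\Phi_s=\boldsymbol\Phi_{22}-\boldsymbol\Phi_{21}\mathbf X^\circ.$$

Summing over the at most $n^2/4$ standard basis matrices gives $E\{\|\boldsymbol\Phi_{11}^{-1}\|_F^2\|\boldsymbol\Phi_s\|_F^2;\mathcal E\}\le\delta^{21}$. By Markov's inequality, with probability at least $1-C_0\delta$,

$$\boldsymbol\Phi_{11}\text{ is invertible},\qquad\|\mathbf X^\circ\|\le\tfrac14,\qquad\|\boldsymbol\Phi_{11}^{-1}\|\,\|\boldsymbol\Phi_s\|\le\delta^{10}.\tag{19}$$

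Now let $r\to\infty$. The conditions (19) define a relatively closed set of nonsingular matrices, so the probability bound also holds for the Brownian factors. By (17) and Fatou's lemma, each row and column of $\mathbf X^\circ$ has expected squared norm at most $C_0(\Omega+\delta)$ over the event (19).

*Step 4: every initial subspace is captured.* Consider the actual subspace just after the drift in block $t-T$. Let $\mathbf F_0$ have orthonormal rows spanning it, and put

$$[\mathbf F_1\ \ \mathbf F_2]=\mathbf F_0(\mathbf D+\mathbf R\mathbf G\mathbf R'),$$

using the sampling factor of that block. On (19), define $\boldsymbol\Psi=\boldsymbol\Phi_{21}\boldsymbol\Phi_{11}^{-1}$. Block multiplication shows that the row space of $[\mathbf F_1\ \ \mathbf F_2]\boldsymbol\Phi$ has coordinate

$$\mathbf X^\circ+\boldsymbol\Phi_{11}^{-1}(\mathbf F_1+\mathbf F_2\boldsymbol\Psi)^{-1}\mathbf F_2\boldsymbol\Phi_s,\tag{20}$$

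provided that the middle inverse exists.

Condition on $\mathbf F_0$ and $\boldsymbol\Phi$, which are independent of this $\mathbf G$. Then $\mathbf F_1+\mathbf F_2\boldsymbol\Psi$ is a constant plus $\mathbf F_0\mathbf R\mathbf G\mathbf R'[\mathbf I\ \ \boldsymbol\Psi^T]^T$. The last factor has all singular values at least one. The product of the least singular values of $\mathbf R$ and $\mathbf R'$ is at least $\mu\sqrt{1-\lambda_1^2}/(2\sqrt N)\ge\delta$.

Thus $\mathbf F_1+\mathbf F_2\boldsymbol\Psi$ has the law of $\mathbf V_1(\mathbf V+\mathbf G_k)\mathbf V_2$, where $\mathbf G_k$ is a $(k\times k)$ standard Gaussian matrix and $\|\mathbf V_1^{-1}\|\|\mathbf V_2^{-1}\|\le1/\delta$. By (F4), its inverse has norm at most $\delta^{-3}$, except with probability $C_0\delta$. By (F2), $\|\mathbf F_2\|\le2$, except with probability $\delta$.

The second term of (20) then has norm at most $2\delta^7\le\delta\le1/4$. Since $\Omega+\delta\lesssim\varepsilon\Gamma$, the lemma follows. ∎

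We can now finish the proof of Theorem 1. Since $\rho_i\le1$, we may assume that $\varepsilon\Gamma_i\le1/K$. Set $k_1=i-1$. Set $k_2=i$ if $i<m$, and $k_2=m+1$ if $i=m$. The one or two real coordinates in $(k_1,k_2]$ belong to source $i$.

Each nonzero $k\in\{k_1,k_2\}$ has $g\ge g_i$ and $\Gamma\le3\Gamma_i$. Indeed, for $k<m$, comparison term by term gives

$$\sum_{a\le k}\frac1{\lambda_a-\lambda_{k+1}}\le\Gamma_i,\qquad\sum_{k<b\le m}\frac1{\lambda_k-\lambda_b}\le\Gamma_i,\qquad\sum_{j\le m}\frac1{\lambda_k+\lambda_j}\le\Gamma_i+\frac1{g_i}.$$

The case $k=m+1$ mirrors $k=m-1$. After enlarging $K$, Lemma 2 supplies coordinates $\mathbf X$ of $\mathcal V_{k_2}(t)$ and $\mathbf X'$ of $\mathcal V'_{k_1}(t)$.

Split row $i$ of $\mathbf C(t)$ after positions $k_1$ and $k_2$ as $(\mathbf c_1,\mathbf c_2,\mathbf c_3)$, omitting $\mathbf c_1$ and $\mathbf X'$ if $i=1$. This row lies in $\mathcal V_{k_2}(t)$ and is orthogonal to $\mathcal V'_{k_1}(t)$. Therefore

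$$\mathbf c_3=(\mathbf c_1,\mathbf c_2)\mathbf X,\qquad\mathbf c_1=-(\mathbf c_2,\mathbf c_3)\mathbf X'^T.$$

Let $\alpha$ and $\alpha'$ be the Frobenius norms of the rows of $\mathbf X$ and the columns of $\mathbf X'$ that multiply $\mathbf c_2$. There are at most two of each. Since $\|\mathbf X\|,\|\mathbf X'\|\le1/2$,

$$\|\mathbf c_1\|+\|\mathbf c_3\|\le2(\alpha+\alpha')\|\mathbf c_2\|.$$

Thus $\rho_i(t)\le4(\alpha+\alpha')^2$ outside an event of probability $C_0\varepsilon$. Taking expectations and using $\Gamma_i\ge1$ gives (9). ∎

### Proof of Theorem 2

Fix $j\ne i$, and let $\mathbf O(\theta)=\exp[\theta(\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T)]$. Realize $\mathbf A(t)$ as the value at time $qt$ of a solution of $d\mathbf A_u=\mathbf A_u\,d\mathbf Z_u$. Let $\beta_u$ vanish up to time $q(t-\tau)$ and then rise linearly to one at time $qt$.

Replace $\mathbf A_u$ by $\mathbf A_u\mathbf O(\theta\beta_u)$, and replace each source vector at that time by $\mathbf O(-\theta\beta_u)\mathbf s$. The observations are unchanged. By unitary invariance, the new path is driven by a copy of $\mathbf Z$ with the added drift $\theta\dot\beta_u\mathbf O'(0)$.

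We now compute the Fisher information of this Gaussian family at $\theta=0$. The drift shifts two real Brownian motions of variance rate $1/2$, and so contributes $4\int\dot\beta_u^2\,du=4/(q\tau)$. Each of the $2N\tau$ rotated source vectors contributes at most

$$\frac{(\lambda_i-\lambda_j)^2}{(1+\lambda_i)(1+\lambda_j)}+\frac{(\lambda_i-\lambda_j)^2}{(1-\lambda_i)(1-\lambda_j)}.$$

By independence, the total information is at most

$$I_j=\frac4{q\tau}+\frac{4N\tau(\lambda_i-\lambda_j)^2}{(1-\lambda_1)^2}.\tag{21}$$

Let $\mathbf b$ be any bounded random row vector that this replacement sends to $\mathbf b\mathbf O(\theta)$. The derivative of $E\,\mathrm{Re}(b_ib_j^*)$ at $\theta=0$ is $E|b_i|^2-E|b_j|^2$. The Cramér–Rao inequality therefore gives

$$\big(E|b_i|^2-E|b_j|^2\big)^2\le I_j\,E\{|b_i|^2|b_j|^2\}.\tag{22}$$

Take $\mathbf b=\mathbf c/\|\mathbf c\|$, with $\mathbf c$ as in (4). If $E\rho_i<1/4$, the left side of (22) exceeds $1/4$ for every $j$. Also, $\sum_{j\ne i}|b_i|^2|b_j|^2\le\rho_i$. Hence

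$$E\rho_i\ge\frac14\min\Big\{1,\sum_{j\ne i}\frac1{I_j}\Big\}.\tag{23}$$

For each $j$, choose $\tau=\lceil1/(\varepsilon N|\lambda_i-\lambda_j|)\rceil$. Since the drift is slow, $\tau\le2/(\varepsilon N|\lambda_i-\lambda_j|)\le t$. Then $I_j\le12|\lambda_i-\lambda_j|/[\varepsilon(1-\lambda_1)^2]$, and (23) gives (10). ∎

### Proof of Theorem 3

*(a)* By equivariance, the law of $\rho_i(t)$ does not depend on the mixing matrix in the first block of the window. We may therefore take that matrix to be Haar unitary.

Repeat the previous proof with $\beta=1$ throughout the window. The law of the rotated path is now independent of $\theta$, so only the second term of (21) remains. For the nearest neighbor $j$ of $i$, this term is at most one. Equation (23) gives $E\rho_i\ge1/4$.

*(b)* Put $u=q(\tau-1)$, and let $K_0$ be a large absolute constant. If $um<K_0$, then $2N\tau<2N+K_0T_c$, and (a) applies when $K$ in (11) is large enough. Assume from now on that $um\ge K_0$ and $m\ge K_0$.

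Let $\rho$ and $\rho'$ be the interferences of the same estimate $\mathbf w$ in the first and last blocks of the window. By equivariance, these can be computed after multiplying the data by the inverse of the first or the last mixing matrix, respectively. Since $\mathbf B^{-1}$ has the law of $\mathbf B$, the two normalized data sets have the same law up to reversal of the blocks. Reversibility gives $E\rho=E\rho'$.

It remains to show that no row vector separates source $i$ at both ends of the window. Let $\boldsymbol\Phi=\mathbf A(t-\tau+1)^{-1}\mathbf A(t)$, and choose $a>0$ so that $\mathrm{tr}(\mathbf I+a^2\boldsymbol\Phi\boldsymbol\Phi^H)^{-1}=m/2$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the row space of $[\mathbf I\ \ a\boldsymbol\Phi]$. Its blocks satisfy

$$\boldsymbol\Pi_{11}=(\mathbf I+a^2\boldsymbol\Phi\boldsymbol\Phi^H)^{-1},\qquad\boldsymbol\Pi_{12}=a\boldsymbol\Pi_{11}\boldsymbol\Phi,\qquad\mathrm{tr}\,\boldsymbol\Pi_{11}=\mathrm{tr}\,\boldsymbol\Pi_{22}=m/2.$$

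Let $\nu$ be the largest eigenvalue of the principal submatrix of $\boldsymbol\Pi$ on the indices $i$ and $m+i$. Any vector in the row space has at most a fraction $\nu$ of its energy in those two positions. Apply this to $(\mathbf c,a\mathbf c\boldsymbol\Phi)$, where $\mathbf c=\mathbf w\mathbf A(t-\tau+1)$. For this vector, the fraction is a weighted average of $1-\rho$ and $1-\rho'$. Thus

$$\rho+\rho'\ge1-\nu.\tag{24}$$

The law of $\boldsymbol\Phi$ is invariant under unitary conjugation. Each diagonal entry of $\boldsymbol\Pi_{pp}$, $p=1,2$, therefore has the law of $\mathbf v^H\boldsymbol\Pi_{pp}\mathbf v$ for an independent uniform unit vector $\mathbf v$. Its mean is $1/2$, and its variance is

$$\frac{E\|\boldsymbol\Pi_{pp}-\mathbf I/2\|_F^2}{m(m+1)}\le\frac1{4m}.$$

Next, let $\mathbf b$ be row $i$ of $\boldsymbol\Pi_{12}$, so that $\|\mathbf b\|\le1$. Replacing $\boldsymbol\Phi$ by $\boldsymbol\Phi\mathbf O(\theta)$ leaves $a$ unchanged and sends $\mathbf b$ to $\mathbf b\mathbf O(\theta)$. Since $\mathbf b$ depends only on the path, (22) holds with $I_j=4/u$. Choosing $j\ne i$ with $E|b_j|^2\le1/(m-1)$ gives

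$$E|b_i|^2\le\frac1{m-1}+\frac2{\sqrt{u(m-1)}}.$$

For large $K_0$, we conclude that

$$E\nu\le\frac12+\frac1{\sqrt m}+\big(E|b_i|^2\big)^{1/2}\le\frac34.$$

By (24), $2E\rho'\ge1/4$. ∎

### Proof of Corollary 1

Recall from (3) that $\varepsilon=\sqrt{2/(mT_c)}$.

*(a)* Here $\lambda_1<1/2$, $g_i=1/(2m)$, and $\Gamma_i\le4m(1+\log m)$. If $c_1\le1$, the bounds on $T_c$ give

$$m^{-3/2}\le\varepsilon\le\frac{\sqrt{2/K_2}}{m\log m}.$$

For large $m$, the drift is therefore slow and $\ell\le2\log m$. Taking $K_1$ and $K_2$ large ensures (8) and $K\varepsilon\Gamma_i\le\kappa$, so Theorem 1 applies. Taking $c_1$ small ensures (11) for large $m$, so Theorem 3(b) applies.

*(b)* For each $r$, we have $\sum_{i\le m-r}(\lambda_i-\lambda_{i+r})\le r/2$. The Cauchy–Schwarz inequality gives

$$\sum_i\Gamma_i=2\sum_{r=1}^{m-1}\sum_{i\le m-r}\frac1{\lambda_i-\lambda_{i+r}}\ge4\sum_{r\le m/2}\frac{(m-r)^2}r\ge m^2\log\frac m2.$$

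Some source thus has $\Gamma_i\ge m\log(m/2)$. Since $\varepsilon\ge\sqrt{2/c_1}/(m\log m)$, the minimum in (10) equals one when $c_1$ is small. Theorem 2 completes the proof. ∎
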